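# Borrowing Strength from Too Many Samples: Exact Asymptotics of the MAMSE Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum averaged mean squared error (MAMSE) weights mix the empirical distribution function of a target sample with those of $m-1$ other samples. We ask what happens when $m$ grows and all the additional data are relevant, and we find that the benefit of borrowing disappears. Take $m$ samples of size $n$ from one distribution, with $m\to\infty$ and $\log m=o(n/\log n)$. The risk of the mixture, relative to that of the target sample alone, is $1-\{9+o(1)\}/(16\log m)$, whereas pooling would give about $1/m$. The weight of the target sample tends to zero, yet the mixture reproduces a Laplace kernel smoothing of that sample, with bandwidth $1/(8\log m)$. If $\log m=n^{o(1)}$, only about $(32/3)\log^2m$ samples receive a positive weight, and the maximum weighted likelihood estimate in normal and gamma models is equivalent to the ordinary maximum likelihood estimate. The risk formula extends to unequal sample sizes and slightly different populations.

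**MSC:** primary 62G20, 62G30; secondary 62F12, 60D05.

**Keywords:** Weighted Likelihood, MAMSE Weights, Borrowing Strength, Overfitting, Random Convex Hull, Kernel Smoothing.

## 1 Introduction

The weighted likelihood of Hu & Zidek (2002) lets samples from $m$ populations contribute to inference about the first of them. Plante (2008) chooses the weights nonparametrically, by asking that the corresponding mixture of empirical distribution functions (EDFs) be near the EDF of the target sample and have a small estimated variance. The result is called the MAMSE weights.

Wang et al. (2004) study adaptive weights that concentrate on the target sample. Plante (2009) treats the MAMSE weights, which need not do so, and proves strong consistency of the mixture and of the maximum weighted likelihood estimate (MWLE). In both papers $m$ is fixed. However, the key inequality of the second paper, its Lemma 3.1, bounds the distance from the mixture to the target EDF without involving $m$. It is therefore tempting to supply the method with every sample available. We ask how much is gained by doing so in the most favorable case, when all the samples come from the target distribution or nearly so.

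The closest risk analysis known to us is that of Blanchard et al. (2024). They construct other convex combinations of many sample means, and show that these approach an oracle as the effective dimension of the data grows. For EDFs in the Cramér–von Mises norm that dimension, $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$, stays at $5/2$, so those results leave our question open. In work on synthetic controls, it is recognized that a large pool of donors can overfit and that independent random walks can match spuriously (Abadie & Vives-i-Bastida 2022; Liu & Xu 2026). We determine the exact size and form of such an effect.

Geometrically, we must project one random function on the convex hull of many others. By a theorem of Goodman (1988), recalled in Davydov (2011), the hull of $m$ Gaussian paths is close in Hausdorff distance to the Cameron–Martin ball of radius $\sqrt{2\log m}$. That approximation is too coarse for our purpose, since each vertex is, in law, as far from the ball as the function being projected. We do borrow the view of a random polytope as an entropy ball, which appears in Dyer et al. (1992). We also use truncated likelihood ratios in the manner of Chatterjee & Diaconis (2018).

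Section 2 gives the definitions and assumptions. In Section 3, a series of lemmas leads to the risk of the mixture and identifies the mixture with a kernel estimate. Section 4 shows that the MWLE reverts to the maximum likelihood estimate (MLE). Section 5 finds the number of positive weights and their limiting distribution, and Section 6 concludes.

## 2 The MAMSE Weights with Many Populations

Let $X_{ij}$, for $i=1,\dots,m$ and $j=1,\dots,n_i$, be independent, with $X_{ij}$ following a continuous distribution $F_i$. Denote the EDF of Sample $i$ by $\hat F_i$. The target $F_1$ is fixed and $n=n_1\to\infty$. The number $m$, the other distributions and the other sample sizes may all depend on $n$.

The MAMSE weights $\boldsymbol\mu=[\mu_1,\dots,\mu_m]^{\mathsf T}$ minimize

$$P(\boldsymbol\lambda)=\int\Big[\Big\{\hat F_1-\sum_{i=1}^m\lambda_i\hat F_i\Big\}^2+\sum_{i=1}^m\frac{\lambda_i^2}{n_i}\hat F_i(1-\hat F_i)\Big]\,d\hat F_1\tag{1}$$

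over probability vectors $\boldsymbol\lambda$. This is the quadratic form in Equation (2) of Plante (2009). Any measurable minimizer may be used. The MAMSE-weighted EDF is $\hat G=\sum_i\mu_i\hat F_i$, and the MWLE in a model $f(x|\theta)$ maximizes $\int\log f(x|\theta)\,d\hat G(x)$.

Label the additional samples so that $n_2\le\dots\le n_m$, and put

$$\kappa=\max_{2\le i\le m}\frac{\log i}{n_i},\qquad \rho=n\kappa .$$

When all sizes are equal, $\rho=\log m$. The next three assumptions are in force throughout.

**Assumption 1.** There is a constant $c_0>0$ such that $n_2\ge c_0n$.

**Assumption 2.** $\rho\to\infty$ and $\kappa\log n\to0$.

**Assumption 3.** Each $F_i$ has a density $f_i$ with respect to $F_1$, and $\beta=\max_i\|f_i-1\|_\infty=o(\sqrt\kappa)$.

Assumption 3 covers identical populations, as well as departures of order $n^{-1/2}$ and somewhat more. One further assumption is used only where it is mentioned. It holds, for instance, when $m$ grows at most like a power of $n$.

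**Assumption 4.** $\log\rho=o(\log n)$.

The weights depend on the data only through their ranks. After applying $F_1$ to every observation, we may therefore take $F_1(x)=x$ on $[0,1]$. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L^2(d\hat F_1)$, which is the averaging used in (1). The norm of $L^2(dF_1)$ is $\|\cdot\|$. Binomial moments give

$$n\,\mathrm E\|\hat F_1-F_1\|_n^2=\frac{n+1}{6n},\qquad n\,\mathrm E\|\hat F_1-F_1\|^2=\frac16.\tag{2}$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and inequalities are asserted for large $n$.

The original procedure first removes any sample whose range misses that of Sample 1. This can only happen if some sample lies entirely on one side of $1/2$. Since $i\le e^{\kappa n_i}$, that event has probability at most $2\sum_i(2/3)^{n_i}\le Ce^{-cn}$. The removal thus affects none of our limits, and we omit it.

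## 3 Asymptotic Risk of the Weighted EDF

All proofs for this section are in the Appendix. We begin by separating the weight of the target sample from the others. Let

$$Y_i=\sqrt n(\hat F_i-F_1),\qquad B=Y_1,\qquad v_i=\frac n{n_i}\int\hat F_i(1-\hat F_i)\,d\hat F_1 .$$

Then $v_1=(1-n^{-2})/6$, and $v_i\le1/(4c_0)$ for $i\ge2$. For a probability vector $\nu=(\nu_2,\dots,\nu_m)$, write $Y_\nu=\sum_i\nu_iY_i$ and $\hat F_\nu=\sum_i\nu_i\hat F_i$. Define

$$V(t)=\min_\nu\Big\{\|tB-Y_\nu\|_n^2+\sum_{i\ge2}v_i\nu_i^2\Big\}.$$

Only $t=1$ occurs in (1). The other values of $t$ will give us the risk by differentiation.

**Lemma 3.1.** *We have $\mu_1=V(1)/\{V(1)+v_1\}$ and $nP(\boldsymbol\mu)=\mu_1v_1$. For $i\ge2$, $\mu_i=(1-\mu_1)\hat\nu_i$, where $\hat\nu$ attains $V(1)$. The function $V$ is convex, and with $D=B-Y_{\hat\nu}$,*

$$\sqrt n(\hat F_1-\hat G)=(1-\mu_1)D,\qquad V'(1)=2\langle B,D\rangle_n .$$

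For $0<b\le1$, the Laplace kernel $e^{-|x-y|/b}/(2b)$, reflected at $0$ and $1$, is

$$K_b(x,y)=\frac{\cosh\{\min(x,y)/b\}\cosh[\{1-\max(x,y)\}/b]}{b\sinh(1/b)} .$$

Let $\hat f(x)=\int K_b(x,y)\,d\hat F_1(y)$ and $S_b(x)=\int_0^x\hat f$. These estimates use Sample 1 only. Put $g=\hat f-1$ and $r=(\hat F_1-S_b)/b$.

**Lemma 3.2.** *Let $b=b_0/\rho$ for a constant $b_0>0$, and let $\gamma=1/(nb)=\kappa/b_0$. Then $\|g\|^2/\gamma$, $\|r\|^2/\gamma$ and $\|r\|_n^2/\gamma$ tend to $1/4$ in probability. For all $\eta,p>0$, with probability $1-O(\rho^{-p})$,*

$$\max(\|g\|_\infty,\|r\|_\infty)\le\eta\quad\text{and}\quad\max(\|g\|^2,\|r\|_n^2)\le(1+\eta)\gamma/4 .$$

The next two lemmas say that the mixtures $\hat F_\nu$ behave like a Kullback–Leibler ball of radius $\kappa$ around $F_1$.

**Lemma 3.3.** *Fix $\eta\in(0,1)$. Let $Q$ be a distribution function determined by Sample 1, whose density $q$ satisfies $\|q-1\|_\infty\le\eta/8$ and $\|q-1\|^2\le2(1-\eta)\kappa$. Given Sample 1, with probability at least $1-Ce^{-c\rho}$, there is a $\nu$ such that*

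$$n\|\hat F_\nu-Q\|_n^2+\sum_{i\ge2}v_i\nu_i^2\le Ce^{-c\rho}.$$

*The constants depend only on $\eta$ and $c_0$.*

**Lemma 3.4.** *Let $\phi$ be a function determined by Sample 1, with $\int\phi\,dF_1=0$. If $\|\phi\|_\infty\to0$ and $\|\phi\|^2/\kappa\to2$ in probability, then $\max_{i\ge2}\int\phi\,d\hat F_i\le\{2+o_P(1)\}\kappa$.*

These two bounds meet at the kernel estimate.

**Lemma 3.5.** *(i) For each fixed $t>0$, $\rho V(t)\to t^4/32$ in $L^1$.*

*(ii) With $b=1/(8\rho)$, uniformly in $\nu$,*

$$\|B-Y_\nu\|_n\ge\Big\{\frac1{32\rho}+n\|\hat F_\nu-S_b\|_n^2\Big\}^{1/2}-o_P(\rho^{-1/2}).$$

A last lemma lets us average with respect to $F_1$ instead of $\hat F_1$.

**Lemma 3.6.** *Suppose that Assumption 4 holds, and let $b=1/(8\rho)$. Let $A$ range over the linear combinations of $Y_1,\dots,Y_m$ and $\sqrt n(S_b-F_1)$ whose coefficients have absolute sum at most 2. Then $\rho\,\mathrm E\sup_A\big|\|A\|_n^2-\|A\|^2\big|\to0$.*

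**Theorem 3.1.** *The relative risk of the MAMSE-weighted EDF is*

$$\frac{\mathrm E\|\hat G-F_1\|_n^2}{\mathrm E\|\hat F_1-F_1\|_n^2}=1-\frac{9+o(1)}{16\rho}.\tag{3}$$

*More precisely, in $L^1$,*

$$\rho n\big(\|\hat F_1-F_1\|_n^2-\|\hat G-F_1\|_n^2\big)\to\frac3{32},\qquad\rho n\|\hat G-\hat F_1\|_n^2\to\frac1{32},\tag{4}$$

*while in probability,*

$$\rho n\|\hat G-S_{1/(8\rho)}\|_n^2\to0.\tag{5}$$

*Under Assumption 4, the same statements hold with $\|\cdot\|$ in place of $\|\cdot\|_n$.*

By (4) and (5), $\hat G$ is much closer to the kernel estimate than to $\hat F_1$. The additional samples are thus spent on rebuilding a smoothed copy of Sample 1. Kernel smoothing is known to reduce the risk of an EDF by an amount of order $b/n$ (Azzalini 1981), and the gain in (4) is of this kind, namely $3b/(4n)$.

Good data can even destroy a gain that was already available. Take $m=2$, $F_2=F_1$ and $n_2/n\to\infty$, a case outside Assumption 2. Then $Y_2$ and $v_2$ vanish in the limit. By the algebraic Lemma 3.1, the relative risk tends to $6\,\mathrm E\{W^3/(W+1/6)^2\}<1$, where $W$ has the limiting Cramér–von Mises law, with mean $1/6$. Now keep that large sample and add a slowly growing number of samples of size $n$ from $F_1$. By Theorem 3.1, the relative risk tends to 1. No further data can repair this.

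**Corollary 3.1.** *Suppose that any finite number of further samples, of any sizes and from any distributions, are included in (1). Then the left side of (3) is $1+O(\rho^{-1/2})$, where $\rho$ is computed from the original $m$ samples.*

Lemma 3.5 also has a purely geometric consequence.

**Corollary 3.2.** *Let $\mathbb B_1,\dots,\mathbb B_m$ be independent Brownian bridges. As $m\to\infty$, in probability,*

$$(\log m)\operatorname{dist}^2_{L^2[0,1]}\big(\mathbb B_1,\operatorname{conv}\{\mathbb B_2,\dots,\mathbb B_m\}\big)\to\frac1{32}.$$

For comparison, the mean squared distance to the nearest of $m$ optimally placed functions is asymptotic to $2/(\pi^2\log m)$ (Luschgy & Pagès 2004). The whole random hull improves on this only by the factor $64/\pi^2$.

## 4 Efficiency of the MWLE

Closeness of distribution functions does not by itself control the integral of an unbounded score. The approximation (5) is strong enough to do so.

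**Theorem 4.1.** *Suppose that Assumption 4 holds. Let $\psi$ be a fixed function such that $\psi\circ F_1^{-1}$ is continuously differentiable on $(0,1)$, with derivative at $u$ bounded in absolute value by $C/\{u(1-u)\}$. Then $\sqrt n\int\psi\,d(\hat G-\hat F_1)\to0$ in probability.*

**Proof of Theorem 4.1.** We work on the uniform scale. Fix $\eta>0$, and let $\delta=\eta/\rho$ and $b=1/(8\rho)$. Let $\psi_\delta$ be the continuous function that equals $\psi$ on $[\delta,1-\delta]$ and is constant on either side. The remainder $\omega=\psi-\psi_\delta$ satisfies $|\omega(x)|\le C\log_+\{\delta/\min(x,1-x)\}$. Hence $\int|\omega|^p\le\delta\,C^pp!$ for all integers $p\ge1$. Also $\|\psi_\delta'\|^2\le C/\delta$.

Apply Bernstein's inequality, stated in the Appendix, to $\omega$ and Sample $i\ge2$, with $x=2\kappa n_i$. The failure probabilities sum to at most $2e^{-c_0\rho/2}\sum_ii^{-3/2}$. Thus, with probability tending to one,

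$$\max_{i\ge2}\Big|\int\omega\,dY_i\Big|\le C\sqrt n\big(\sqrt{\delta\kappa}+\kappa+\beta\delta\big)=C\sqrt\eta+o(1),$$

where $C$ does not depend on $\eta$. The centered variable $\int\omega\,dB$ has variance at most $C\delta$. It follows that $|\sqrt n\int\omega\,d(\hat G-\hat F_1)|\le C\sqrt\eta+o_P(1)$.

Next, integration by parts and (5) in the norm $\|\cdot\|$ give

$$\sqrt n\Big|\int\psi_\delta\,d(\hat G-S_b)\Big|\le\sqrt n\,\|\psi_\delta'\|\,\|\hat G-S_b\|=o_P(1).$$

Finally, regard $K_b$ as an integral operator. The variable

$$\sqrt n\int\psi_\delta\,d(S_b-\hat F_1)=\sqrt n\int(K_b\psi_\delta-\psi_\delta)\,d\hat F_1$$

is centered. By the expansion (6) below, its standard deviation is at most $\|K_b\psi-\psi\|+\|\omega\|$, which tends to zero. Add the three terms and let $\eta\to0$. □

**Corollary 4.1.** *Suppose that Assumption 4 holds, and that $F_1$ belongs to a minimal exponential family with open natural parameter space. Suppose that each component of the sufficient statistic $T$ satisfies the condition of Theorem 4.1. Then the MWLE differs by $o_P(n^{-1/2})$ from the MLE based on Sample 1 alone.*

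**Proof of Corollary 4.1.** With probability tending to one, the two estimates are the images of $\int T\,d\hat G$ and $\int T\,d\hat F_1$ under the inverse of the mean map. That inverse is Lipschitz near $\int T\,dF_1$, so Theorem 4.1 applies. □

On the original scale, the condition reads $|\psi'|F_1(1-F_1)\le CF_1'$. It holds for $x$ and $x^2$ under a normal law, and for $x$ and $\log x$ under a gamma law. Both models simulated by Plante (2009) are therefore covered.

## 5 Asymptotic Behavior of the Weights

Since $\hat G$ is close to $\hat F_1$, one might expect most of the weight to fall on Sample 1. In fact almost none does.

**Theorem 5.1.** *In probability, $\rho\mu_1\to3/16$ and $n\sum_{i=1}^m\mu_i^2/n_i\to0$.*

By Lemma 3.1, $\mu_1=P(\boldsymbol\mu)/P(1,0,\dots,0)$, which is the criterion's own estimate of the relative risk. That estimate tends to 0 while the true relative risk tends to 1. Similarly, a Wald interval that treats the weights as fixed has squared length proportional to $\sum_i\mu_i^2/n_i$. In the setting of Corollary 4.1, its coverage tends to zero.

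The remaining weight is shared among very few samples, even when all are equally good.

**Theorem 5.2.** *Suppose that $F_i=F_1$ and $n_i=n$ for all $i$, and that Assumption 4 holds. Let $m^*=(32/3)\log^2m$. For every $s\ge0$, in probability,*

$$\frac1{m^*}\,\#\{i\ge2:\ m^*\mu_i>s\}\to e^{-s}.$$

The case $s=0$ shows that the number of samples in use is asymptotic to $m^*$. Their weights, multiplied by $m^*$, have a standard exponential empirical distribution in the limit.

## 6 Conclusion

The criterion (1) charges each mixture the variance that it would have if its weights were fixed. When many samples are available, a few of them can be selected to imitate the sampling error of the target sample, and the criterion does not charge for this selection. We have shown that the result is a kernel smoothing of the target sample, and have obtained exact constants for its bandwidth, its risk and its weights.

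These are limit theorems on a logarithmic scale, and we make no claim about their numerical accuracy for small $m$. For instance, $m^*$ exceeds $m$ until $m$ is in the hundreds. Second-order terms remain to be found, as does the behavior when $\log m$ is of order $n$.

## A Proofs

We use four published results. In each of them, $\zeta_1,\dots,\zeta_N$ are independent copies of $\zeta$, with average $\bar\zeta$.

* **Bernstein** (Boucheron et al. 2013, Theorem 2.10). If $\mathrm E|\zeta|^p\le p!\,\sigma^2U^{p-2}/2$ for all integers $p\ge2$, then $|\bar\zeta-\mathrm E\zeta|\le\sigma\sqrt{2x/N}+Ux/N$ with probability at least $1-2e^{-x}$.
* **Bousquet (2002).** Let $\zeta$ be a centered random function, and let $\ell$ range over countably many linear functionals with $|\ell(\zeta)|\le U$ and $\mathrm E\ell(\zeta)^2\le\sigma^2$. Put $Z=\sup_\ell|\ell(\bar\zeta)|$. For $\eta>0$, with probability at least $1-e^{-x}$,
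$$Z\le(1+\eta)\mathrm EZ+\sigma\sqrt{2x/N}+(1/3+1/\eta)Ux/N .$$
* **DKW** (Massart 1990). An EDF based on $N$ observations is uniformly within $\sqrt{x/(2N)}$ of its mean, with probability at least $1-2e^{-x}$.
* **Feller (1943).** Let $\zeta$ be centered, with variance $\sigma^2$ and $|\zeta|\le1$. Then $\Pr(\sqrt N\bar\zeta>\sigma z)/\bar\Phi(z)\to1$, uniformly over laws and $z\ge0$ as $(1+z)^3/(\sigma\sqrt N)\to0$. Here $\bar\Phi$ is the standard normal tail.

DKW with $x=2\log i+y$, together with Assumption 3, shows that $\max_i\|Y_i\|_\infty^2\le C(\rho+y)$ with probability at least $1-4e^{-y}$. In particular, $\mathrm E\max_i\|Y_i\|_\infty^4\le C\rho^2$.

**Proof of Lemma 3.1.** Write $\lambda_i=(1-\lambda_1)\nu_i$ for $i\ge2$. Then

$$nP(\boldsymbol\lambda)=(1-\lambda_1)^2\Big\{\|B-Y_\nu\|_n^2+\sum_{i\ge2}v_i\nu_i^2\Big\}+\lambda_1^2v_1 .$$

Minimizing over $\nu$ and then over $\lambda_1$ gives the formulas for $\boldsymbol\mu$, $P(\boldsymbol\mu)$ and $\hat G$. The function $V$ is a partial minimum of a jointly convex function, so it is convex. It lies below the smooth function $t\mapsto\|tB-Y_{\hat\nu}\|_n^2+\sum v_i\hat\nu_i^2$, with equality at $t=1$. Hence $V$ is differentiable at 1, with the same derivative. □

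**Proof of Lemma 3.2.** The kernel $K_b$ is the Green function of $1-b^2d^2/dx^2$ with Neumann boundary conditions, so

$$K_b(x,y)=1+2\sum_{k\ge1}\alpha_k\cos(\pi kx)\cos(\pi ky),\qquad\alpha_k=\frac1{1+\pi^2k^2b^2}.\tag{6}$$

From its closed form, with right derivatives,

$$b|\partial_xK_b|\le K_b\le2/b,\qquad\int_0^xK_b(u,y)\,du=\mathbb 1(y\le x)+b^2\partial_xK_b(x,y).$$

In particular $r=-b\hat f'$.

*Limits in probability.* Let $\xi_k=\sqrt{2/n}\sum_j\cos(\pi kX_{1j})$. By Parseval's identity,

$$\|g\|^2/\gamma=b\sum_k\alpha_k^2\xi_k^2,\qquad\|r\|^2/\gamma=b\sum_k(\pi kb\alpha_k)^2\xi_k^2 .$$

The integral $\int_0^14\cos^2(\pi kx)\cos^2(\pi lx)\,dx$ equals 1 for $k\ne l$ and $3/2$ for $k=l$. It follows that the $\xi_k^2$ are uncorrelated, with mean 1 and variance at most 2. Both series therefore have variance $O(b)$. Their means are Riemann sums, with limits

$$\frac1\pi\int_0^\infty\frac{du}{(1+u^2)^2}=\frac1\pi\int_0^\infty\frac{u^2\,du}{(1+u^2)^2}=\frac14 .$$

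*Bounds in $L^2$.* Each of $g$ and $r$ is an average of $n$ independent centered functions of norm at most $\sqrt{2/b}$. By (6), the inner product of such a function with a unit vector has variance at most 1. Apply Bousquet's inequality with $x=\sqrt\rho$. Its last two terms are $O(\rho^{-1/4}\sqrt\gamma)$ and $O(\sqrt{\kappa\gamma})$. Thus $\|g\|^2$ and $\|r\|^2$ are at most $(1+\eta)\gamma/4$, except with probability $2e^{-\sqrt\rho}$.

*Uniform bounds.* At a fixed point, the summands of $g$ and $r$ have absolute value and variance at most $2/b$. Bernstein's inequality bounds $|g|$ and $|r|$ by $\eta/2$ on a grid of mesh $n^{-3}$, except with probability $Cn^3e^{-cnb}$. This is $O(n^{-p})$ for all $p$, because $nb/\log n\to\infty$. Moreover $|g'|\le2n^2$, and $r(x)+2n^2x$ is nondecreasing. Passing from the grid to $[0,1]$ therefore costs at most $2/n$.

*The empirical norm.* The function $r$ vanishes at 0 and 1, jumps by $\gamma$ at each $X_{1j}$, and has derivative $-\hat f/b$ elsewhere. Summing the increments of $r^3$ gives

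$$\|r-\gamma/2\|_n^2+\gamma^2/12=\int r^2\hat f\,dx .$$

Since $\gamma\to0$ and $\hat f=1+g$, the statements about $\|r\|_n$ follow from those already proved. □

**Proof of Lemma 3.3.** Condition on Sample 1. Let $k$ attain the maximum that defines $\kappa$. Then $\log k=n_k\kappa\ge c_0\rho$, and $n_i\kappa\le\log k$ for $2\le i\le k$. We use only these samples. Put $W_i=\prod_j(q/f_i)(X_{ij})$, and let $\Pr^*$ and $\mathrm E^*$ refer to drawing Sample $i$ from $q$.

Let $\theta=\eta/8$ and $u=q/f_i-1$. Then $\int uf_i=0$ and $|u|\le\eta/4$, and

$$\int u^2f_i\le\frac{(\|q-1\|+\beta)^2}{1-\beta}\le2\{1-\eta+o(1)\}\kappa .$$

A second-order Taylor expansion of $(1+u)^{1+\theta}$ yields

$$\log\mathrm E^*W_i^\theta=n_i\log\int(1+u)^{1+\theta}f_i\le\frac{\theta(1+\theta)\{1-\eta+o(1)\}}{1-\eta/4}\log k\le\theta(1-\eta/2)\log k .$$

By Markov's inequality, the event $A_i=\{W_i>k^{1-\eta/4}\}$ satisfies $\Pr^*(A_i)\le\epsilon$, where $\epsilon=k^{-\eta^2/32}\le e^{-c\rho}$.

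Let $w_i=W_i\mathbb 1(A_i^c)$, so that $w_i\le k\epsilon$, and let $Z_i=\sqrt n(\hat F_i-Q)$. We have $\mathrm E^*Z_i=0$ and $\mathrm E^*\|Z_i\|_n^2\le C$. Changing measure gives

$$\mathrm Ew_i\ge1-\epsilon,\qquad\mathrm Ew_i^2(1+\|Z_i\|_n^2)\le Ck\epsilon,\qquad\|\mathrm Ew_iZ_i\|_n^2=\|\mathrm E^*Z_i\mathbb 1(A_i)\|_n^2\le C\epsilon .$$

By independence,

$$\mathrm E\Big\{\Big\|\sum w_iZ_i\Big\|_n^2+\sum v_iw_i^2\Big\}\le Ck^2\epsilon,\qquad\Pr\Big(\sum w_i<k/2\Big)\le C\epsilon .$$

Take $\nu_i=w_i/\sum_lw_l$. The quantity in the lemma is then at most $4\sqrt\epsilon$, except with probability $C\sqrt\epsilon$. □

**Proof of Lemma 3.4.** Uniformly in $i$,

$$\log\int e^\phi f_i\le\beta\|\phi\|+\tfrac12e^{\|\phi\|_\infty}(1+\beta)\|\phi\|^2=\{1+o_P(1)\}\kappa .$$

Fix $\eta>0$, and condition on a value of Sample 1 for which this bound is at most $(1+\eta)\kappa$. Chernoff's bound gives

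$$\Pr\Big\{\int\phi\,d\hat F_i>(2+3\eta)\kappa\Big\}\le e^{-(1+2\eta)n_i\kappa}\le i^{-1-\eta}e^{-\eta c_0\rho}.$$

The sum over $i$ tends to zero. □

**Proof of Lemma 3.5.** For a given $b$, let $Q=F_1+t(S_b-F_1)$, whose derivative is $q=1+tg$. Put $\Delta_\nu=\sqrt n(Q-\hat F_\nu)$. Then

$$tB-Y_\nu=t\sqrt n\,b\,r+\Delta_\nu,\qquad nb^2\gamma=b.\tag{7}$$

*Upper bound.* Fix $\eta\in(0,1)$ and take $b=t^2/\{8\rho(1-\eta)^2\}$. By Lemma 3.2, with probability $1-O(\rho^{-p})$, we have $\|q-1\|_\infty\le\eta/8$ and

$$\|q-1\|^2\le t^2(1+\eta)\gamma/4\le2(1-\eta)\kappa .$$

Lemma 3.3 then applies. With (7) and the bound on $\|r\|_n$, it shows that, with probability $1-O(\rho^{-p})$,

$$\rho V(t)\le\rho(1+\eta)\frac{t^2b}4+o(1)=\frac{1+\eta}{(1-\eta)^2}\,\frac{t^4}{32}+o(1).$$

The choice $\nu_2=1$ shows that $\mathrm EV(t)^2\le C\rho^2$. By the Cauchy–Schwarz inequality with $p=5$, the exceptional event contributes $o(1)$ to $\rho\,\mathrm EV(t)$. Letting $\eta\to0$, we obtain

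$$\limsup\rho\,\mathrm EV(t)\le t^4/32.\tag{8}$$

*Lower bound.* Now take $b=t^2/(8\rho)$, so that $t^2\gamma/4=2\kappa$. Let $\chi$ be the left-continuous version of $(\hat f^2-r^2)/2$. Between observations of Sample 1 we have $\hat f'=-r/b$ and $r'=-\hat f/b$, so $\chi$ is constant there. At $X_{1j}$ it jumps by $-\gamma\{r(X_{1j})-\gamma/2\}$. Therefore

$$\chi(x)=\chi(1)+\gamma\sum_j\{r(X_{1j})-\gamma/2\}\mathbb 1(x\le X_{1j}).$$

Put $\phi=t(\chi-\int\chi\,dF_1)$ and $R=\sqrt n\,b\,(r-\gamma/2)$. The last display gives the exact identity

$$\int\phi\,d(Q-\hat F_\nu)=\frac t{nb^2}\langle R,\Delta_\nu\rangle_n.\tag{9}$$

On the other hand, $\chi=1/2+g+(g^2-r^2)/2$ away from the jumps. By Lemma 3.2, $\|\phi\|_\infty=o_P(1)$ and $\|\phi-tg\|=o_P(\sqrt\gamma)$. Hence $\|\phi\|^2$ and $\int\phi\,dQ=t\int\phi g\,dx$ both equal $\{2+o_P(1)\}\kappa$.

By Lemma 3.4, the left side of (9) is at least $-o_P(\kappa)$, uniformly in $\nu$. That is, $\langle R,\Delta_\nu\rangle_n\ge-o_P(b)$. Since $\|R\|_n^2=b/4+o_P(b)$,

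$$\|tR+\Delta_\nu\|_n^2\ge t^2b/4+\|\Delta_\nu\|_n^2-o_P(b).$$

By (7), $tB-Y_\nu$ differs from $tR+\Delta_\nu$ by the constant $t/(2\sqrt n)=o(\sqrt b)$. Thus, uniformly in $\nu$,

$$\|tB-Y_\nu\|_n\ge\Big\{\frac{t^4}{32\rho}+\|\Delta_\nu\|_n^2\Big\}^{1/2}-o_P(\rho^{-1/2}).$$

The case $t=1$ is (ii). For any $t$, bounded convergence now gives $\mathrm E\{t^4/32-\rho V(t)\}_+\to0$. Together with (8), this proves (i). □

**Proof of Lemma 3.6.** Divide $[0,1]$ into $d=\lceil n^{1/4}\rceil$ equal cells. Let $A^\circ$ be the step function that agrees with $A$ at the left end of each cell. Then

$$\big|\|A\|_n^2-\|A\|^2\big|\le4\|A\|_\infty\|A-A^\circ\|_\infty+2d\,\|A\|_\infty^2\|B\|_\infty/\sqrt n.\tag{10}$$

For a cell with left end $x_0$, let $Z$ be the supremum of $|(\hat F_i-F_i)(x_0,x]|$ over $x$ in the cell. The process $(\hat F_i-F_i)(x_0,x]/\{1-F_i(x_0,x]\}$ is a martingale, so Doob's inequality gives $\mathrm EZ\le C(n_id)^{-1/2}$. Apply Bousquet's inequality with $U=1$, $\sigma^2=2/d$ and exponent $2\log i+\log d+y$. A union bound shows that, with probability at least $1-2e^{-y}$,

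$$\max_{i\ge1}\|Y_i-Y_i^\circ\|_\infty\le C(\rho+\log n+y)/\sqrt d .$$

For $h=\sqrt n(S_b-F_1)$ we have $\|h\|_\infty\le\sqrt n\|g\|$ and $\|h-h^\circ\|_\infty\le\sqrt{n/d}\,\|g\|$. The proof of Lemma 3.2 gives $\mathrm En^2\|g\|^4\le C\rho^2$. Under Assumption 4, it follows that

$$\mathrm E\sup_A\|A\|_\infty^4\le n^{o(1)},\qquad\mathrm E\sup_A\|A-A^\circ\|_\infty^2\le n^{o(1)}/d .$$

The expected supremum of (10) is therefore at most $n^{-1/8+o(1)}$, which is $o(1/\rho)$. □

**Proof of Theorem 3.1.** Let $b=1/(8\rho)$. Since $\|D\|_n^2\le V(1)$, the two parts of Lemma 3.5 give

$$\rho\|D\|_n^2\to1/32\ \text{ in }L^1,\qquad\rho n\|\hat F_{\hat\nu}-S_b\|_n^2\to0\ \text{ in probability}.$$

By Lemma 3.1, $\mu_1\to0$ in probability. This proves the second limit in (4). It also proves (5), because $\sqrt n(\hat G-\hat F_{\hat\nu})=\mu_1D$.

For $0<s<1$, convexity gives

$$\frac{V(1)-V(1-s)}s\le V'(1)\le\frac{V(1+s)-V(1)}s .$$

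Multiply by $\rho$, apply Lemma 3.5(i), and then let $s\to0$. This shows that $\rho V'(1)\to4/32$ in $L^1$. By Lemma 3.1,

$$n\big(\|\hat F_1-F_1\|_n^2-\|\hat G-F_1\|_n^2\big)=(1-\mu_1)V'(1)-(1-\mu_1)^2\|D\|_n^2 .$$

Since $0\le\mu_1\le1$, the first limit in (4) follows. Dividing by (2) gives (3). Lemma 3.6 transfers each statement to the norm $\|\cdot\|$. □

**Proof of Corollary 3.1.** Further samples can only decrease $V(1)$. Lemmas 3.1 and 3.5 therefore give $n\,\mathrm E\|\hat G-\hat F_1\|_n^2\le C/\rho$. Conclude with (2) and the triangle inequality. □

**Proof of Corollary 3.2.** Take $n_i=n$ and $F_i=F_1$. For fixed $m$, Donsker's theorem shows that the matrix $(\langle Y_i,Y_j\rangle_n)$ converges in law to the Gram matrix of the bridges. The quantity $\min_\nu\|B-Y_\nu\|_n^2$ is a continuous function of that matrix.

We can thus choose an increasing sequence $n(m)\ge m$ for which the law of $(\log m)\min_\nu\|B-Y_\nu\|_n^2$ is within Lévy distance $1/m$ of its Brownian counterpart. Assumptions 1 to 3 hold along this sequence. Part (i) of Lemma 3.5 gives the upper bound, and part (ii) gives the lower bound. □

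**Proof of Theorem 5.1.** The first limit follows from $\mu_1=V(1)/\{V(1)+v_1\}$ and Lemma 3.5. Next, $\max_i\|\hat F_i-F_1\|_\infty^2=O_P(\kappa)$, so $n_iv_i/n\to1/6$ in probability, uniformly in $i$. With probability tending to one, $n\sum_i\mu_i^2/n_i\le7nP(\boldsymbol\mu)=7\mu_1v_1$, and this tends to zero. □

**Proof of Theorem 5.2.** Write $L=\log m=\rho$ and $b=1/(8L)$, so that $m^*=1/(6b^2)$. The indices $i,j$ are at least 2, and all error terms are uniform in them. The optimality conditions for $\hat\nu$ provide a number $\tau_0$ such that

$$v_i\hat\nu_i=(\langle D,Y_i\rangle_n-\tau_0)_+ .\tag{11}$$

Multiply by $\hat\nu_i$ and sum over $i$. This gives $\tau_0=V'(1)/2-V(1)=\{1+o_P(1)\}b/4$. The function $D$ depends on all the samples, so we first replace it by a member of a small set that depends on Sample 1 only.

*Step 1: reduction to a net.* Divide $[0,1]$ into $d=\lceil L^{7/4}\rceil$ equal cells. With probability tending to one, every cell has $\hat F_1$-mass at most $2/d$. The concentration bounds below are conditional on such a value of Sample 1. Let $\Pi$ be the orthogonal projection of $L^2(d\hat F_1)$ on the functions that are constant on cells, and put $Y^\perp=Y-\Pi Y$.

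The function $\zeta_x=\mathbb 1(x\le\cdot)^\perp$ is bounded by 1 and vanishes outside the cell of $x$. Hence $\|\zeta_x\|_n^2\le2/d$. For uniform $X$ and any $a$, the Cauchy–Schwarz inequality within each cell gives $\mathrm E\langle a,\zeta_X\rangle_n^2\le2\|a\|_n^2/d^2$.

Apply Bousquet's inequality to $\|Y_i^\perp\|_n$ with $x=2L$. Then, given $Y_i$, apply Bernstein's inequality to $\langle Y_i^\perp,Y_j^\perp\rangle_n$ with $x=3L$. With probability $1-O(1/m)$,

$$\max_i\|Y_i^\perp\|_n\le Cd^{-1/2},\qquad\max_{i\ne j}|\langle Y_i^\perp,Y_j^\perp\rangle_n|\le C\sqrt L\,d^{-3/2}=o(b^2).$$

By DKW, we may also assume that $\max_i\|Y_i\|_\infty\le\sqrt L$, and then $v_i=1/6+o_P(1)$.

Let $a_0=B-\Pi Y_{\hat\nu}=D+Y_{\hat\nu}^\perp$. Substituting in (11) and moving the diagonal term to the left gives

$$(v_i+\|Y_i^\perp\|_n^2)\hat\nu_i=\{\langle a_0,Y_i\rangle_n-\tau_0+o(b^2)\}_+ .$$

With probability tending to one, $a_0$ lies in $\{a\in B+\operatorname{range}\Pi:\|a\|_n\le1\}$. This set depends only on Sample 1, and it contains an $L^{-3}$-net with at most $(3L^3)^d$ elements. Consider all pairs $(a,\tau)$ with $a$ in the net and $\tau\in L^{-3}\mathbb Z\cap[b/8,b/2]$. There are at most $e^J$ of them, where $J=Cd\log L=o(m^*)$.

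For each pair, put $T_i=(\langle a,Y_i\rangle_n-\tau)/b^2$. Call a pair nearest to $(a_0,\tau_0)$ the selected pair. For that pair,

$$m^*\hat\nu_i=\{1+o_P(1)\}\{T_i+o_P(1)\}_+ .\tag{12}$$

*Step 2: the level of the threshold.* For a fixed pair, the $T_i$ are independent and identically distributed. The variable $Z=\langle a,Y_2\rangle_n$ is $n^{-1/2}$ times a sum of $n$ independent centered terms bounded by 1. Let $\sigma^2$ be its variance, and let $z=\tau/\sigma\in(0,\infty]$. By Assumption 4,

$$\log\mathrm Ee^{\theta Z}\le\{1+o(1)\}\theta^2\sigma^2/2\qquad\text{for }0\le\theta\le2/b^2.\tag{13}$$

Fix $\eta\in(0,1)$. We exclude two cases.

Case 1: $z^2\ge2(1+\eta)L$. Take $\theta=2L/\tau$, so that $1/2\le\theta b^2\le2$. By (13),

$$\mathrm Ee^{(T_i+1)_+/2}\le1+\mathrm Ee^{\theta(Z-\tau+b^2)}\le1+\exp\Big[\frac{\{1+o(1)\}L}{1+\eta}-2L+2\Big]\le1+\frac1m .$$

Thus $\sum_i(T_i+1)_+\le4J$ for all such pairs, except with probability $e^{1-J}$. For the selected pair, (12) would then give $\sum_i\hat\nu_i\to0$.

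Case 2: $z^2\le2(1-\eta)L$. Here $\sigma\ge cL^{-3/2}$, and Feller's theorem gives $\Pr(T_i>2)\ge m^{-1+\eta/2}$. By the binomial lower tail bound, every such pair has at least $m^{\eta/2}/4$ indices with $T_i>2$, except with probability $\exp(J-cm^{\eta/2})$. For the selected pair, (12) would then give $\sum_i\hat\nu_i\to\infty$.

Both cases contradict $\sum_i\hat\nu_i=1$. Hence there is a deterministic sequence $\eta_n\to0$ such that, with probability tending to one, the selected pair has both $z^2/(2L)$ and $4\tau/b$ within $\eta_n$ of 1. From now on we consider only pairs with this property, and all estimates are uniform over them.

*Step 3: counting exceedances.* Let $u=b^2/\sigma$ and $p=\Pr(T_i>0)$. Then $zu=b^2z^2/\tau\to1$ and $\Pr(T_i>x)=\Pr(Z/\sigma>z+ux)$. Feller's theorem and Mills' ratio show that $p\ge e^{-2L}$, and that $\Pr(T_i>x)/p\to e^{-x}$ for each fixed $x$. Moreover,

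$$\Pr(T_i>x)\le Cpe^{-x/2}\qquad\text{for all }x\ge-1.\tag{14}$$

For $-1\le x\le0$, this follows from the limit at $x=-1$. For $0\le x\le L^2$, it follows from Feller's theorem and $\bar\Phi(z+y)\le e^{-zy}\bar\Phi(z)$. For $x>L^2$, it follows from (13) with $\theta=b^{-2}$, which gives $\Pr(T_i>x)\le e^{CL-x}$.

Fix $x\ge-1$, and let $H(y)$ be either $\mathbb 1(y>x)$ or $(y-x)_+$. By (14) and dominated convergence, $\mathrm EH(T_i)=\{1+o(1)\}pe^{-x}$. Also by (14), $\mathrm EH(T_i)^k\le Cp\,2^kk!$ for all $k\ge1$. Put $\Lambda=(m-1)p$. Bernstein's inequality with exponent $2J$ shows that, except with probability $2e^{-J}$, all pairs satisfy

$$\sum_iH(T_i)=\{1+o(1)\}\Lambda e^{-x}+O(\sqrt{\Lambda J}+J)=\Lambda e^{-x}+o(\Lambda+m^*).\tag{15}$$

Now take the selected pair and fix $\epsilon\in(0,1)$. Summing (12) over $i$ gives

$$\{1-o_P(1)\}\sum_i(T_i-\epsilon)_+\le m^*\le\{1+o_P(1)\}\sum_i(T_i+\epsilon)_+ .$$

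Since $\epsilon$ is arbitrary, (15) implies that $\Lambda/m^*\to1$ in probability.

Finally, (12) also holds with $\mu_i$ in place of $\hat\nu_i$, because $\mu_1\to0$. With probability tending to one, the count in the theorem therefore lies between $\#\{i:T_i>s+\epsilon\}$ and $\#\{i:T_i>s-\epsilon\}$. Apply (15) to these two counts and let $\epsilon\to0$. □
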